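# What It Costs to Look Again: Bounded or Exactly Logarithmic Regret in Refresh Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent keeps copies of $N$ changing sources, refreshes at most $B$ of them per slot, and sees only whether each refreshed copy had become stale. Recent work proves bounded learning cost for a two-source class, and for several sources under grid, capacity and cycle conditions. We determine the optimal regret for every $N$ and $B$ and almost every vector of unknown rates in $(0,1)^N$. The benchmark is the exact optimum under the hard budget. A single learner has bounded regret whenever some optimal periodic schedule visits every source. On almost every other instance its regret is $(C(p)+o(1))\log T$ with $0<C(p)<\infty$, and no consistent learner has a smaller constant. On the remaining null set its regret is at most $(\log T)^{1+o(1)}$. The proofs rest on an exact finite reduction of the infinite age space, which also shows that an optimal periodic schedule always exists. For two sources we give the phase boundary explicitly, and show that bounded regret on it forces superlogarithmic regret nearby.

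## 1 Introduction

An agent that answers from stored prices, schedules and documents must decide which of them to read again. If it does not know how fast they change, each read serves two purposes. It repairs a copy, and it supplies one bit of evidence about the source. We ask how much the need for this evidence adds to the cost of staleness.

One might expect the extra cost to stay bounded, since a good schedule keeps producing evidence. However, the best schedule can abandon a source that changes too fast to be worth a visit. Evidence about that source must then be bought with visits that the schedule would not otherwise make.

We study the model of *When to Look Again* (Anonymous, 2027). That paper considers a Whittle-index scheduler, WIRS, and its learning version, UCB-WIRS. Its Theorem 4 treats two sources, one of them known, with the other rate on a finite grid. The excess cost is $O(1)$ if the unknown source is worth visiting and $o(T)$ otherwise. Its Theorem 6 allows several unknown sources. It needs rates on the grid, a capacity margin for each source, and a common mean for all recurrent cycles of WIRS. Its benchmark is WIRS, which is certified optimal when a Lagrangian bound is tight.

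We remove these conditions and prove a matching lower bound. Our learner selects whole periodic schedules, so it needs far more computation than an index rule. There are four contributions.

- An optimal periodic schedule exists for every instance, and the sets of sources visited by optimal schedules are nested (Section 3).
- Regret against the true optimum is bounded whenever some optimal periodic schedule visits every source. Rates are continuous, all are unknown, and ties are allowed (Theorem 3(i)).
- On almost every other instance, we identify and attain the optimal coefficient of $\log T$ (Theorem 3(ii)). The condition for bounded regret is therefore necessary up to a null set.
- For two sources we describe every instance and prove an impossibility result on the boundary (Section 4.2).

## 2 A model of refresh schedules

**Sources and feedback.** Fix integers $1\le B<N$ and known weights $g_i>0$. Source $i$ changes between consecutive slots with unknown probability $p_i\in(0,1)$, independently across sources and slots. All copies are fresh in slot $0$. In each slot $t\ge1$ the learner chooses an *action*, a set of at most $B$ sources to visit.

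The *age* of a source is the time since its last visit, or since slot $0$. A visit at age $h$ reports "unchanged" with probability $q_i^h$, where $q_i=1-p_i$, and makes the copy fresh. Each copy that is still stale then costs $g_i$. Costs are not observed. Write

$$G=\sum_i g_i,\qquad u_i=g_i/p_i,\qquad U=\sum_i u_i .$$

We call $u_i$ the *ceiling* of source $i$. A gap of $h$ slots between visits saves expected cost

$$F_i(h)=g_i\sum_{j=0}^{h-1}q_i^j=u_i(1-q_i^h).$$

**Words.** A *word* $w$ is a finite nonempty sequence of actions. Its *support* is the set of sources it visits. The *cyclic age* of a visit is its age when $w$ is repeated forever in both directions. Let $n_{i,h}(w)$ count the visits to $i$ of cyclic age $h$, and put

$$\Phi_p(w)=\sum_{i,h}n_{i,h}(w)F_i(h),\qquad \gamma(p)=\sup_w\frac{\Phi_p(w)}{|w|},\qquad \Delta_p(w)=\gamma(p)|w|-\Phi_p(w).$$

The *deficit* $\Delta_p(w)$ lies in $[0,G|w|]$, is invariant under rotation, and satisfies $\Delta_p(w^m)=m\Delta_p(w)$. A word of deficit zero is *optimal*. We omit $p$ when it is clear.

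**Objective.** The regret is

$$R_T(p)=\mathbb E_p[\text{total cost in slots }1,\dots,T]-T\,(G-\gamma(p)).$$

A learner is *consistent* if $R_T(p)=o(T^\alpha)$ for all $p\in(0,1)^N$ and all $\alpha>0$.

**Proposition 1.** *For any words $w_1,\dots,w_m$,*

$$\Big|\Delta(w_1\cdots w_m)-\sum_j\Delta(w_j)\Big|\le mU. \tag{1}$$

*For any learner, the word $A_T$ of its first $T$ actions satisfies*

$$|R_T-\mathbb E\,\Delta(A_T)|\le 2U. \tag{2}$$

Thus $G-\gamma(p)$ is the optimal average cost over all randomized, history-dependent policies. Since an optimal word exists (Theorem 1), $R_T$ is also within a constant of the regret against the best $T$-slot policy that knows $p$.

## 3 The shape of an optimal schedule

Staleness costs saturate, so long waits cannot be ruled out by their cost alone. A priori, the supremum defining $\gamma$ might require ever longer gaps. The next theorem excludes this. It says that paying the full ceiling for every sufficiently long gap leaves the optimal average unchanged.

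**Theorem 1 (Exact finite reduction).** *For every $p$ there is an integer $K$ such that every word satisfies*

$$\bar\Delta(w):=\Delta(w)-\sum_i\sum_{h>K}n_{i,h}(w)\,u_iq_i^h\ \ge\ 0. \tag{3}$$

*Moreover, there are $c_0>0$ and $a\in(0,1)$, depending on the instance, with the following properties.*

*(a) If $\Delta(w)<c_0|w|$, some optimal word uses only actions that occur in $w$. In particular, an optimal word exists.*

*(b) If $\Delta(w)>0$, then $\Delta(w)\ge a^{|w|}$.*

*Proof sketch.* Every long gap contains a short loop during which each source is either long absent or returns to its starting age. In a shortest counterexample to (3), these loops have deficit zero, since otherwise one could be deleted. Repeating them stretches all long gaps at no cost and gives a word of negative deficit. Parts (a) and (b) follow from a cycle decomposition. See Appendix A.2. □

By Theorem 2(a) below, the supports of optimal words are nested. Let $V=V(p)$ be the largest, and let $n(w)$ count the visits of $w$ to sources outside $V$. We call $p$ *covered* if $V$ contains every source. Otherwise define

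$$\kappa(p)=\inf_{w:\,n(w)>0}\frac{\Delta(w)}{n(w)},$$

and call $p$ *separated* if $\kappa(p)>0$ and *critical* if $\kappa(p)=0$.

**Theorem 2 (Which sources are visited).**

*(a) If an optimal word visits $j$ and omits $i$, then $u_i<u_j$. Hence the supports of optimal words are nested.*

*(b) With $u_{\min}=\min_i u_i$, the instance is covered whenever*

$$\sum_{j:\,u_j>u_{\min}}\frac{\log q_j}{\log\big(1-\sqrt{u_{\min}/u_j}\big)}<B. \tag{4}$$

*(c) For any fixed $N$, $B$ and weights, the critical rate vectors have Lebesgue measure zero.*

*Proof sketch.* Parts (a) and (b) follow by handing one visit to an omitted source. For (c), raising the rates of all omitted sources puts a positive price on each visit to them. See Appendix A.3. □

## 4 Learning continuous change rates

**The price of evidence.** Let $\mathrm{kl}$ denote Bernoulli relative entropy, and put

$$d_h(x,y)=\mathrm{kl}\big((1-x)^h,(1-y)^h\big),\qquad I_z(p,r)=\sum_{i,h}n_{i,h}(z)\,d_h(p_i,r_i).$$

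One period of the word $z$ yields information $I_z(p,r)$ against the rate vector $r$. Optimal words yield none if $r$ agrees with $p$ on $V$. For separated $p$, define

$$J(z)=\inf\{I_z(p,r): r\in(0,1)^N,\ r_V=p_V,\ \gamma(r)>\gamma(p)\},\qquad C(p)=\inf_{z:\,J(z)>0}\frac{\Delta_p(z)}{J(z)}. \tag{5}$$

This is a constant of Graves–Lai type, with words in the role of arms.

**A growing library.** The learner works in epochs $k=1,2,\dots$. Fix an enumeration of all words. Fix also nondecreasing, unbounded integers $L_k\ge N$ with $L_k^2=o(\log k)$, such as $L_k=N+\lfloor(\log k)^{1/3}\rfloor$. Set

$$\varepsilon_k=e^{-L_k^2},\qquad M_k=\lceil k^2\varepsilon_k^{-3}\rceil,\qquad \beta_k=k^2+k .$$

Let $\mathcal W_k$ contain the words of length at most $L_k$. For $w\in\mathcal W_k$, put

$$s_k(w;r)=\max_{v\in\mathcal W_k}\frac{\Phi_r(v)}{|v|}-\frac{\Phi_r(w)}{|w|},\qquad \mathcal B_k(w)=\{r\in(0,1)^N:s_k(w;r)>\varepsilon_k\}.$$

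By Theorem 1(b), the tolerance $\varepsilon_k$ is eventually smaller than every positive value of $s_k(\cdot\,;p)$. It absorbs ties without admitting a suboptimal word.

**Plausible rates.** *Cell* $(i,h)$ holds the observations of source $i$ made at age $h$. Epoch $k$ uses only cells with $h\le L_k$, and only the first $M_k$ observations in each. Let $m_{i,h}$ be the number currently used. If it is positive, define $\hat p_{i,h}\in[0,1]$ so that $(1-\hat p_{i,h})^h$ is their fraction of "unchanged" reports. The plausible set, recomputed whenever it is needed, is

$$\mathcal C=\Big\{r\in(0,1)^N:\sum_{i,h}m_{i,h}\,d_h(\hat p_{i,h},r_i)\le\beta_k\Big\}.$$

A *sweep* plays the word $\varrho=(\{1\},\dots,\{N\})$ twice. It adds an observation to every cell $(i,N)$. Let $\sigma$ count all sweeps so far.

**Algorithm 1 (Certify and repeat).** In epoch $k$:

1. **Sample.** While some source has no cell with $m_{i,h}\ge k$, sweep.
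2. **Select.** Let $\hat p_i$ be the estimate from a fullest cell of source $i$. Among the words $w\in\mathcal W_k$ with $s_k(w;\hat p)\le\varepsilon_k$, take the first one of largest support size.
3. **Explore.** Let $\hat J(z)$ be the infimum of $I_z(\hat p,r)$ over those $r\in\mathcal B_k(w)$ that agree with $\hat p$ on the support of $w$, with $\inf\varnothing=\infty$. Among $z\in\mathcal W_k$ with $0<\hat J(z)<\infty$, minimize $|z|s_k(z;\hat p)/\hat J(z)$. Play the minimizer $\lceil 2k/\hat J(z)\rceil+1$ times. Skip this step if no $z$ qualifies, or if it would take more than $k\varepsilon_k^{-3}$ slots.
4. **Certify.** While $\mathcal C\cap\mathcal B_k(w)\ne\varnothing$ and $\sigma<M_k$, sweep. If the sets still intersect, select $w$ again by the rule of Step 2.
5. **Repeat.** Play $w$ exactly $\lceil e^{k^2}\rceil$ times.

### 4.1 From certification to optimal regret

**Theorem 3 (Bounded or exactly logarithmic regret).** *Fix any $1\le B<N$ and positive weights. Algorithm 1, which uses no horizon and no prior information on $p\in(0,1)^N$, has the following guarantees.*

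*(i) If $p$ is covered, then $\sup_T|R_T(p)|<\infty$.*

*(ii) If $p$ is separated, then $0<C(p)<\infty$ and*

$$\lim_{T\to\infty}\frac{R_T(p)}{\log T}=C(p).$$

*Every consistent learner satisfies $\liminf_T R_T(p)/\log T\ge C(p)$ at such $p$.*

*(iii) For every $p$, $R_T(p)\le(\log T)^{1+o(1)}$. Given any nondecreasing unbounded $f\ge1$, the sequence $L_k$ can be chosen so that $R_T(p)=O(f(T)\log T)$ for every $p$.*

*Cases (i) and (ii) together contain almost every $p$.*

*Proof sketch.* Certification makes the expected total deficit of Step 5 finite. On a covered instance, the selected word eventually supplies all the evidence needed to certify itself, and the learner never interrupts it again. On a separated instance, Step 3 of epoch $k$ buys about $2k$ units of information at unit price $C(p)+o(1)$. There are at most $\lceil\sqrt{\log T}\rceil$ epochs by time $T$. Appendix B proves the lower bound and Appendix C the upper bounds. □

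**Remark 1 (Comparison with the earlier guarantees).** Under the hypotheses of Theorem 6 of Anonymous (2027), WIRS has a recurrent cycle that visits every source, with average cost $\rho_W$ (their Appendix E.2). If that cycle is optimal, the instance is covered and (i) applies. If it is not, (iii) shows that Algorithm 1 costs less than $T\rho_W$ by an amount linear in $T$.

Part (i) also reaches instances that their capacity condition excludes. Take $N$ identical sources and a grid containing a rate below the true one. That condition requires $(N-1)/d<B$, where the age $d$ is bounded independently of $N$, so it fails for fixed $B$ and large $N$. These instances are all covered, because the sum in (4) is empty.

### 4.2 Two sources

Let $N=2$ and $B=1$, with both rates unknown. Label the sources so that $u_1\ge u_2$, and put $c=g_1p_1$.

**Proposition 2 (Two-source phases).** *The instance is covered if $c<u_2$, critical if $c=u_2$, and separated if $c>u_2$. In the last case,*

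$$C(p)=\inf_{h\ge2,\ m\ge1}\ \frac{g_1\sum_{j=1}^m(1-q_1^j)-F_2(h)-(m-1)g_2}{d_h(p_2,g_2/c)+(m-1)\,d_1(p_2,g_2/c)}. \tag{6}$$

Thus $c<u_2$ gives bounded regret with no grid-spacing error. When $c>u_2$, the earlier $o(T)$ bound is replaced by an exact logarithmic rate. The boundary cannot be added to the bounded phase.

**Proposition 3 (A conflict on the boundary).** *Suppose $c=u_2$. If a consistent learner has bounded regret at $p$, then $R_T(p_1,r)/\log T\to\infty$ for every $r\in(p_2,1)$.*

The instances $(p_1,r)$ are separated. So for two sources, a consistent learner with logarithmic regret on all separated instances can have bounded regret only on covered ones. Algorithm 1 has bounded regret on all of those.

## 5 Related work

**Learning to refresh.** The closest work is Anonymous (2027), from which we take the model and the principle of recomputing plausible sets. Upadhyay et al. (2020) obtain $O(\sqrt T)$ regret from single-bit feedback against Poisson crawling policies under an expected bandwidth constraint. They also show that rapidly growing gaps can prevent identification of a rate, an effect related to Proposition 3. Kolobov et al. (2019) learn crawl rates under an average-rate budget. These crawling results do not compare with the exact optimum under a hard slot budget.

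**Periodic scheduling.** The abandonment of fast-changing pages is classical in rate-based crawling (Cho & Garcia-Molina, 2003; Azar et al., 2018). Theorem 2(a) is its hard-budget counterpart. Optimal cycles are known to exist for linear maintenance costs (Anily et al., 1998) and for finitely specified service payoffs (Klaška et al., 2023). Our rewards increase strictly toward a finite limit, and we handle them by a multiscale version of the familiar pumping argument. With known rates, the problem is a recharging bandit (Kleinberg & Immorlica, 2018).

**Instance-optimal learning.** The change of measure and the form of (5) come from Lai & Robbins (1985) and Graves & Lai (1997). Estimating an optimal exploration plan, following it, and testing before exploitation is an established design (Combes et al., 2017; Lattimore & Szepesvári, 2017; Dong & Ma, 2023). Informative optimal arms are known to permit bounded regret (Lattimore & Munos, 2014; Jun & Zhang, 2020). For finite Markov decision processes, Tranos & Proutiere (2021) give cycle-based lower bounds in the deterministic case, and Boone (2025) attains the optimal constant in the communicating case. Here the state space is infinite, and the truncation level of Theorem 1 depends on the unknown rates.

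## 6 Scope and limitations

**Computation and constants.** Algorithm 1 enumerates words and solves nonconvex problems over rates. Its library grows very slowly, so the constants and the onset of the asymptotic regime can be enormous. Theorem 3 identifies what is statistically attainable. It gives no new upper bound for UCB-WIRS and is not evidence of better performance at practical horizons.

**Critical instances.** On the critical null set we prove Theorem 3(iii) and, for two sources, Proposition 3. We do not determine the best regret there.

**Model.** Changes are independent and memoryless, refreshes are exact, and weights are known.

## 7 Conclusion

For almost every instance, the cost of learning to refresh is decided by whether an optimal periodic schedule visits every source. If one does, the total cost is finite. If none does, it grows as $C(p)\log T$, where $C(p)$ is the lowest price of evidence about the abandoned sources. One learner attains both rates for any number of sources and any budget.

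## A Proofs of the structural results

### A.1 Proof of Proposition 1

Concatenation changes the cyclic age of at most the first visit to each source in each $w_j$. Since $0\le F_i\le u_i$, this proves (1).

Given the learner's history and current action, a copy last visited $h\ge0$ slots ago is fresh with probability $q_i^h$. Suppose source $i$ is visited at times $t_1<\dots<t_m\le T$, and put $t_0=0$. Its weighted freshness probabilities over slots $1,\dots,T$ sum to

$$\sum_{j=1}^mF_i(t_j-t_{j-1})+\big[F_i(T+1-t_m)-g_i\big].$$

The bracket lies in $[0,u_i]$. Replacing the first age by its cyclic age changes the sum by at most $u_i$. So the expected cost is within $2U$ of $TG-\mathbb E\,\Phi(A_T)$, which is (2). ■

### A.2 Proof of Theorem 1

Let $\theta=\max_iq_i$. Let $\delta(D)$ be the smallest positive deficit of a word of length at most $D$. It exists because an idle word has positive deficit. Set $K_0=1$. For $l=1,\dots,N$, put $D_l=K_{l-1}^N$ and choose an integer $K_l$ with

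$$K_l\ge K_{l-1}+D_l+1,\qquad U\theta^{K_l-D_l}<\delta(D_l). \tag{7}$$

Take $K=K_N$. Call a gap, and the visit ending it, *long* if its length exceeds $K$. Then $\bar\Delta$ is the deficit obtained by paying $u_i$ for each long visit to $i$.

**Step 1. Every long gap contains a loop.** Work in the periodic extension of a word. A long gap contains a window of $K_N$ slots from which at least one source is absent. Given a window of length $K_l$, suppose a source present in it is absent from some subwindow of length $K_{l-1}$. Then pass to that subwindow.

Each passage adds an absent source, so at level $l$ at least $N-l+1$ sources are absent. The process therefore stops at some level $l\ge1$. In the final window, each present source is visited in every $K_{l-1}$ consecutive slots.

After the first $K_{l-1}$ slots of this window, all present sources have ages at most $K_{l-1}$. Among the next $D_l+1$ slots, there are two, $s<s'$, at which these ages coincide. The actions in $[s,s')$ form a word $v$ with $|v|\le D_l$, which we call a *loop*. Its visits have ages at most $K$, equal to their cyclic ages in $v$.

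**Step 2. In a shortest counterexample, loops have deficit zero.** Suppose (3) fails. Take a shortest word $w$ with $\bar\Delta(w)<0$, and let $v$ be a loop of level $l$ in it. The window of $v$ is shorter than $w$, so we can delete $v$ from each period and obtain a shorter word $w'$.

The remaining visits to present sources keep their ages. Each absent source in the support of $w$ has one gap shortened, to a length still above $K_l-D_l$. Hence

$$\bar\Delta(w')\le\bar\Delta(w)-\Delta(v)+U\theta^{K_l-D_l}.$$

If $\Delta(v)>0$, the right side is negative by (7), contrary to minimality. So $\Delta(v)=0$.

**Step 3. Stretching the long gaps.** Choose a loop in each long gap of $w$. Insert $m$ copies of each chosen loop immediately before its starting slot, in any order if starting slots coincide. Call the result $w_m$.

Fix a source visited by $w$. We claim that at each original slot $s$, and at the start of each copy inserted before $s$, its age is at least its original age at $s$. This follows by induction along the schedule, starting just after one of its original visits:

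- An original action preserves the inequality.
- A copy that omits the source increases its age.
- A copy that visits the source leaves it at exactly its original age at $s$.

Thus each inserted copy of a loop $v$ earns at least $\Phi(v)=\gamma|v|$, and no original visit earns less than before.

Now consider a long gap of source $j$. No loop starting in this gap, or at its final visit, can visit $j$, because visits in loops have ages at most $K$. The gap receives at least $m$ inserted slots from its own loop. Its final visit therefore earns at least $u_j(1-\theta^m)$.

It follows that $\limsup_m\Delta(w_m)\le\bar\Delta(w)<0$, which is impossible. This proves (3).

**Step 4. Cycle decomposition.** Form the finite graph whose vertices are the age vectors capped at $K+1$ and whose edges are actions. Words correspond to closed walks, with omitted sources held at the cap. A closed walk decomposes into simple cycles of length at most $(K+1)^N$. Both $\bar\Delta$ and the number of long visits add over this decomposition.

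By (3), every simple cycle has $\bar\Delta\ge0$. Let $\delta$ be the smallest positive value. If $\Delta(w)>0$, then either $\bar\Delta(w)\ge\delta$, or $w$ has a long visit, whose age is at most $|w|$. This gives (b) with $a=\min\{1,\delta,u_1,\dots,u_N\}\min_iq_i$.

A simple cycle that is not optimal has $\bar\Delta\ge\delta$ or contains a long visit. For any integer $H>K$, at most $N|w|/H$ visits of $w$ have age above $H$. By (3), at most $\Delta(w)/\min_i(u_iq_i^H)$ have age in $(K,H]$. So the nonoptimal cycles of $w$ have total length at most

$$(K+1)^N\Big(\frac{\Delta(w)}{\delta}+\frac{\Delta(w)}{\min_i u_iq_i^H}+\frac{N|w|}{H}\Big).$$

Take $H=2N(K+1)^N$. For sufficiently small $c_0$, this total is below $|w|$ whenever $\Delta(w)<c_0|w|$. Some cycle of $w$ is then optimal. Such words $w$ exist by the definition of $\gamma$, which proves (a). ■

### A.3 Proof of Theorem 2

**(a)** Let an optimal word $w$ visit $j$ and omit $i$. Let $h,h'$ be consecutive gaps of $j$. In $w^m$ with $m\ge2$, replace the visit between these gaps by a visit to $i$. The value of $\Phi$ changes by

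$$F_i(m|w|)-\big[F_j(h)+F_j(h')-F_j(h+h')\big]=F_i(m|w|)-u_j(1-q_j^h)(1-q_j^{h'}).$$

This cannot be positive. Letting $m\to\infty$ gives

$$u_i\le u_j(1-q_j^h)(1-q_j^{h'})<u_j. \tag{8}$$

Two incomparable supports would give both $u_i<u_j$ and $u_j<u_i$ for some $i,j$.

**(b)** Suppose an optimal word omits a source. By (a), it omits every source of ceiling $u_{\min}$. It uses the whole budget in every slot, since an added visit to an omitted source would increase $\Phi$. So its visit frequencies $f_j$ sum to $B$.

Take logarithms in (8) and average over the visits to $j$. The gaps have mean $1/f_j$, and $x\mapsto\log(1-q_j^x)$ is concave. Hence $u_{\min}/u_j\le(1-q_j^{1/f_j})^2$. This says that $f_j$ is at most the $j$th term of (4). Summing over $j$ shows that (4) fails.

**(c)** Fix a proper subset $S$ of the sources. Suppose $p$ and $p'=p+s\mathbf 1_{S^c}$, with $s>0$, both have $V=S$. We show that $p'$ is separated.

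Both optima are attained on $S$, where the rates agree, so $\gamma(p')=\gamma(p)$. Passing from $p$ to $p'$ raises no reward, and it lowers $F_i(h)$ by at least $sg_i$ when $i\notin S$ and $h\ge2$. Thus a word $w$ has at most $\Delta_{p'}(w)/(sg_i)$ visits to $i\notin S$ of age at least two.

Take $c_0$ and $U$ at $p'$. By Theorem 1(a), a word of length $m$ that visits $i$ in every slot has deficit at least $c_0m$. If $w$ is such a word, this bounds its visits to $i$ by $\Delta_{p'}(w)/c_0$.

Otherwise, split the visits to $i$ into maximal cyclic runs of consecutive slots. Cut $w$ at the ends of the runs of length $m\ge m_0:=4U/c_0$. By (1), $\Delta_{p'}(w)$ is at least the sum over these runs of $c_0m-2U\ge c_0m/2$. Each shorter run begins with a visit of age at least two. In all cases, $w$ therefore has at most

$$\Big(\frac2{c_0}+\frac{m_0}{sg_i}\Big)\Delta_{p'}(w)$$

visits to $i$. Summing over $i\notin S$ gives $\kappa(p')>0$.

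Each line in direction $\mathbf 1_{S^c}$ thus contains at most one critical point with $V=S$. These points form a Borel set, because there are countably many words. Fubini's theorem and a union over $S$ finish the proof. ■

## B Proof of the lower bound

Throughout this appendix $p$ is separated. Write $X=\{x\in(0,1)^{V^c}:\gamma(p_V,x)>\gamma(p)\}$ and $I_z(x)=I_z(p,(p_V,x))$, so that $J(z)=\inf_X I_z$. Let $w^*$ be the first optimal word with support $V$.

### B.1 The alternatives

Choose $b>0$ so that $p\in(b,1-b)^N$ and $g_i/b>\gamma(p)$ for all $i$. For $i\notin V$, let $v_i$ be $(w^*)^m$ followed by the action $\{i\}$. The extra slot shortens no gap. So for a fixed large $m$,

$$\Phi_{(p_V,x)}(v_i)>\gamma(p)|v_i|\qquad\text{whenever }x_i=b, \tag{9}$$

and the left side does not depend on the other coordinates of $x$. In particular, $X$ is nonempty.

Let $Q=[b,1-b]^{V^c}$. Coordinatewise *clipping* to $Q$ maps $X$ into itself. Indeed, either some coordinate is raised to $b$ and (9) applies, or rates only decrease, which cannot lower $\gamma$. Clipping also does not increase $d_h(y,x_i)$ for any $y\in[b,1-b]$. Hence $J(z)=\inf_{X\cap Q}I_z$.

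On $[b,1-b]^2$, differentiation gives

$$|\partial_1d_h|\le h(h+1)(1-b)^{h-1}\log(1/b),\qquad|\partial_2d_h|\le h(1-b)^h/b^2 .$$

These bounds are bounded in $h$, and $d_h$ vanishes on the diagonal. So there is a constant $\bar d$ such that, on this square, every $d_h$ is at most $\bar d$ and is $\bar d$-Lipschitz in each argument.

It follows that $J(z)\le\bar d\,n(z)\le\bar d\,\Delta(z)/\kappa$. Thus $C(p)\ge\kappa/\bar d>0$.

If $g_i/x_i\le u_i+\kappa$ for all $i\notin V$, then each visit outside $V$ gains at most $\kappa$ under $(p_V,x)$. Every word then satisfies $\Phi_{(p_V,x)}(w)\le\Phi_p(w)+\kappa n(w)\le\gamma(p)|w|$, so $x\notin X$. Consequently

$$J(\varrho)\ge\min_{i\notin V}d_N\Big(p_i,\frac{g_i}{u_i+\kappa}\Big)>0, \tag{10}$$

and $C(p)<\infty$.

### B.2 Change of measure

Fix a consistent learner and $x\in X\cap Q$. Put $p'=(p_V,x)$ and $\zeta=\gamma(p')-\gamma(p)>0$, and let $U'$ be the sum of the ceilings at $p'$. Consider the event $E=\{n(A_T)\le\zeta T/(2U')\}$. By (2),

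$$\kappa\,\mathbb E_p\,n(A_T)\le R_T(p)+2U, \tag{11}$$

so $\mathbb P_p(E)\to1$. On $E$ we have $\Phi_{p'}(A_T)\le\gamma(p)T+\zeta T/2$, and hence $\Delta_{p'}(A_T)\ge\zeta T/2$. Consistency at $p'$, (2) and Markov's inequality give $\mathbb P_{p'}(E)\le T^{-1+o(1)}$.

We use two standard facts (Garivier et al., 2019). By the chain rule, the relative entropy between the laws of the $T$-slot history under $p$ and $p'$ is the expected sum of the divergences of the observations. By data processing, it is at least $\mathbb P_p(E)\log(1/\mathbb P_{p'}(E))-\log2$. Actual and cyclic ages differ in at most $N$ visits, so

$$\liminf_T\psi_T(x)\ge1,\qquad\text{where }\ \psi_T(x)=\mathbb E_p I_{A_T}(x)/\log T. \tag{12}$$

We may assume that $\liminf R_T(p)/\log T$ is finite. Pass to a subsequence attaining it. By (11), the functions $\psi_T$ have a common Lipschitz constant on $Q$ along this subsequence. Applying (12) on finite nets of $X\cap Q$ gives $\inf_{X\cap Q}\psi_T\ge1-o(1)$.

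For fixed $T$, form a word $z_m$ by concatenating the blocks $w^{\lfloor m\mathbb P_p(A_T=w)\rfloor}$ over the finitely many words $w$ of length $T$. The number of block boundaries is bounded in $m$. So $\Delta(z_m)/m\to\mathbb E_p\Delta(A_T)$, and $I_{z_m}/m\to\mathbb E_pI_{A_T}$ uniformly on $Q$. Since $\Delta(z_m)\ge C(p)J(z_m)$, we obtain along the subsequence

$$R_T(p)+2U\ge C(p)\inf_{X\cap Q}\mathbb E_pI_{A_T}\ge(C(p)-o(1))\log T.\qquad■$$

## C Proofs of the upper bounds

Fix any $p$, and let $w^*$ be the first optimal word with support $V$. All constants, thresholds for "large $k$", and $o(1)$ terms are deterministic and may depend on the instance. Note that $\varepsilon_k=k^{-o(1)}$ and $M_k=k^{2+o(1)}$.

### C.1 Concentration and selection

By (2), only the law of the actions matters. We may therefore generate the observations of each cell $(i,h)$ from its own independent sequence of Bernoulli$(q_i^h)$ variables. Let $Y_{i,h,m}$ be the mean of the first $m$ entries. Define two events, both over cells with $h\le L_k$.

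- $\mathcal G_k$: $|Y_{i,h,m}-q_i^h|\le k^{-1/4}$ for all cells and all $m\ge k$.
- $\mathcal H_k$: $\sum_{i,h}m_{i,h}\,\mathrm{kl}(Y_{i,h,m_{i,h}},q_i^h)\le\beta_k$ for all choices of counts $m_{i,h}\in\{0,\dots,M_k\}$.

For the first event we use Hoeffding's inequality. For the second we use the binomial bound $\mathbb P(Y_{i,h,m}=y)\le e^{-m\,\mathrm{kl}(y,q_i^h)}$, independence of the cells, and a union bound over counts and values. This gives

$$\mathbb P(\mathcal G_k^c)=O(ke^{-2\sqrt k}),\qquad\mathbb P(\mathcal H_k^c)\le(M_k+1)^{2NL_k}e^{-\beta_k}=e^{-k^2-k+o(k)}. \tag{13}$$

**Lemma 1.** *There is $k_0$ such that the following hold in every epoch $k\ge k_0$.*

*(a) On $\mathcal G_k$, each cell with $m_{i,h}\ge k$ has $|\hat p_{i,h}-p_i|\le k^{-1/5}$, and every selection returns $w^*$.*

*(b) On $\mathcal H_k$, Step 5 plays an optimal word.*

*(c) On $\mathcal G_{k-1}\cap\mathcal G_k$, each source in $V$ has a cell with $m_{i,h}=M_k$ from the start of the epoch. Throughout Step 4, every $r\in\mathcal C\cap\mathcal B_k(w^*)$ satisfies $\gamma(p_V,r_{V^c})>\gamma(p)$.*

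*Proof.* For $w\in\mathcal W_k$, each visited source contributes to $\Phi_r(w)/|w|$ an average of terms $g_i(1-r_i)^j$ with $j<L_k$. So $s_k(w;\cdot)$ is $2GL_k$-Lipschitz in the maximum norm on $[0,1]^N$. Call an error *small* if it is at most $\varepsilon_k/(2GL_k)$. A small error changes $s_k$ by at most $\varepsilon_k$.

For large $k$ we have $w^*\in\mathcal W_k$. By Theorem 1(b), each nonoptimal $w\in\mathcal W_k$ then has $s_k(w;p)\ge a^{L_k}/L_k>2\varepsilon_k$. Hence, if $\hat p-p$ is small, the words admitted in Step 2 are exactly the optimal ones in $\mathcal W_k$, and $w^*$ is selected.

Let $q_{\min}=\min_iq_i$. For $y\in[0,1]$ and $h\le L_k$, factoring a difference of powers gives

$$|y-p_i|\le q_{\min}^{-L_k}\,|(1-y)^h-q_i^h|. \tag{14}$$

For large $k$ we have $q_{\min}^{-L_k}k^{-1/4}\le k^{-1/5}$, and $k^{-1/5}+q_{\min}^{-L_k}\varepsilon_k^{3/2}$ is small. Together with Step 1, this proves (a).

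If $r\in\mathcal C$ and $m_{i,h}=M_k$, Pinsker's inequality gives

$$|Y_{i,h,M_k}-(1-r_i)^h|\le\sqrt{\beta_k/(2M_k)}\le\varepsilon_k^{3/2}. \tag{15}$$

On $\mathcal H_k$, we have $p\in\mathcal C$ throughout the epoch. If Step 4 ends with disjoint sets, then $s_k(w;p)\le\varepsilon_k$, so $w$ is optimal. Otherwise $\sigma\ge M_k$, and every source has a cell with $M_k$ observations. By (14) and (15) with $r=p$, the new estimate has small error, so $w^*$ is selected. This proves (b).

For (c), epoch $k-1$ repeated $w^*$ at least $e^{(k-1)^2}\ge M_k+1$ times. This fills a cell for each source in $V$. By (15), $\mathcal G_k$ and (14), the difference $r_V-p_V$ is small for every $r\in\mathcal C$. If also $s_k(w^*;r)>\varepsilon_k$, then $s_k(w^*;(p_V,r_{V^c}))>0$. At this rate vector $w^*$ still earns $\gamma(p)$ per slot, so some word earns more. □

### C.2 Every instance

Let $S_k$ and $P_k$ be the sums of the deficits of the blocks played in Steps 5 and 3, respectively, through epoch $k$. Let $\sigma_k$ be the number of sweeps through that epoch. By Lemma 1(b) and (13),

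$$\sup_k\mathbb ES_k\le O(1)+\sum_{j\ge k_0}GL_j\lceil e^{j^2}\rceil\,\mathbb P(\mathcal H_j^c)<\infty. \tag{16}$$

Step 1 sweeps only when $\sigma<k$. So on every path, $\sigma_k\le M_k$ and $P_k\le G\sum_{j\le k}j\varepsilon_j^{-3}\le GM_k$.

For $T\ge2$, put $k=\lceil\sqrt{\log T}\rceil$. The word $A^{(k)}$ played in the first $k$ epochs has $A_T$ as a prefix. By (1) and nonnegativity of deficits, $\Delta(A_T)\le\Delta(A^{(k)})+2U$. Each epoch consists of at most four blocks, so

$$R_T\le\mathbb E\Delta(A^{(k)})+4U\le\mathbb E[S_k+P_k+2NG\sigma_k]+4(k+1)U. \tag{17}$$

Hence $R_T=O(M_k)=O(e^{3L_k^2}\log T)$, which is at most $(\log T)^{1+o(1)}$. Given $f$, let $L_k$ grow slowly enough that $e^{3L_k^2}=O(f(e^{(k-1)^2}))$. Since $e^{(k-1)^2}<T$, this proves Theorem 3(iii). In particular, Algorithm 1 is consistent.

### C.3 Covered instances

Let $\tau$ be the least $j\ge k_0$ such that $\mathcal G_l$ holds for all $l\ge j$. By (13), all moments of $\tau$ are finite.

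Consider an epoch after $\tau$. Step 1 does nothing, by Lemma 1(c), and Step 2 selects $w^*$. Since $w^*$ visits every source and $\hat p\notin\mathcal B_k(w^*)$, Step 3 is skipped. Lemma 1(c) also gives $\mathcal C\cap\mathcal B_k(w^*)=\varnothing$, because $V^c$ is empty. So Step 4 does nothing.

All epochs after $\tau$ therefore form one block of repetitions of $w^*$, with deficit zero. By (1), for every $k$,

$$\Delta(A^{(k)})\le S_k+(2N+1)GM_\tau+(4\tau+1)U .$$

By (16), the expectation is bounded in $k$. With (17) and $R_T\ge-2U$, this proves Theorem 3(i).

### C.4 Separated instances

We use the notation of Appendix B.1 and write $C=C(p)$.

**The estimated information is accurate.** Work on $\mathcal G_j$ with $j$ large. Let $\hat p$ and $\hat J_j$ be the quantities used in Step 3 of epoch $j$, and put $X_j=\{x:(\hat p_V,x)\in\mathcal B_j(w^*)\}$. These sets have three properties.

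- $X_j\subseteq X$, because $\hat p-p$ is small.
- Each fixed $x\in X$ lies in $X_j$ for large $j$, because a fixed word beats $w^*$ at $(p_V,x)$ by a fixed margin.
- Clipping maps $X_j$ into itself. By (9), $X_j$ contains every $x$ with a coordinate equal to $b$, and it is closed under lowering coordinates.

For large $j$ we have $\hat p\in[b,1-b]^N$, so $\hat J_j$ is an infimum over $X_j\cap Q$. This subset of $X\cap Q$ eventually contains any given finite net of $X\cap Q$. The uniform Lipschitz bound on $d_h$ now yields

$$|\hat J_j(z)-J(z)|\le o(1)\,n(z)\qquad\text{uniformly in }z\in\mathcal W_j. \tag{18}$$

**Exploration has the optimal price.** Uniformly on $\mathcal W_j$, the estimated deficit $|z|s_j(z;\hat p)$ differs from $\Delta(z)$ by at most $2GL_j^2j^{-1/5}=o(1)$. By (18), the estimated ratio of any fixed word with $J(z)>0$ converges to $\Delta(z)/J(z)$. So the minimizer $z_j$ exists and has estimated ratio at most $C+o(1)$.

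Since $\hat J_j(z_j)>0$, we have $n(z_j)\ge1$ and $\Delta(z_j)\ge\kappa n(z_j)\ge\kappa$. Therefore

$$\frac{\Delta(z_j)}{\hat J_j(z_j)}\le C+o(1),\qquad\hat J_j(z_j)\ge\frac{\kappa\,n(z_j)}{C+1},\qquad J(z_j)\ge(1-o(1))\hat J_j(z_j),$$

where the last inequality uses the second and (18). With $\lambda_j=\lceil2j/\hat J_j(z_j)\rceil$ and $|z_j|\le L_j=o(j)$, these give

$$\lambda_jn(z_j)=O(j),\qquad(\lambda_j+1)\Delta(z_j)\le(C+o(1))\,2j,\qquad\lambda_jJ(z_j)\ge(1-o(1))\,2j. \tag{19}$$

Step 3 takes $O(jL_j)=o(j\varepsilon_j^{-3})$ slots, so it is not skipped.

**Few sweeps are needed.** Fix $\eta\in(0,1)$. We claim that for large $k$, on $\bigcap_{j\ge\sqrt k}\mathcal G_j$, Step 4 of epoch $k$ does not sweep once $\sigma\ge\eta k^2$.

Suppose instead that $\sigma\ge\eta k^2$ and $r\in\mathcal C\cap\mathcal B_k(w^*)$. By Lemma 1(c), the clipping $x$ of $r_{V^c}$ lies in $X\cap Q$. For $i\notin V$, put

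$$\nu_{i,h}=\sum_{\sqrt k\le j\le k}\lambda_jn_{i,h}(z_j)+\eta k^2\,\mathbf 1\{h=N\}.$$

Every repetition of $z_j$ after the first realizes its cyclic ages. By (19), $\sum\nu_{i,h}=O(k^2)=o(M_k)$. Hence $m_{i,h}\ge\nu_{i,h}$ despite the cap on cell sizes.

If $\nu_{i,h}\ge k$, Lemma 1(a) and clipping give

$$d_h(\hat p_{i,h},r_i)\ge d_h(\hat p_{i,h},x_i)\ge d_h(p_i,x_i)-\bar d\,k^{-1/5}.$$

The other cells contribute at most $\bar dNL_kk=o(k^2)$ to $\sum\nu_{i,h}d_h(p_i,x_i)$. Since $r\in\mathcal C$,

$$\beta_k\ \ge\sum_{i\notin V,\,h}\nu_{i,h}\,d_h(p_i,x_i)-o(k^2)\ \ge\sum_{\sqrt k\le j\le k}\lambda_jJ(z_j)+\eta k^2J(\varrho)-o(k^2).$$

By (19), the right side is at least $(1+\eta J(\varrho)-o(1))k^2$. In view of (10), this contradicts $\beta_k=k^2+k$ and proves the claim.

**Summing the costs.** On $\bigcap_{j\ge k^{1/4}}\mathcal G_j$, both the claim and (19) apply in every epoch between $\sqrt k$ and $k$. Thus

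$$\sigma_k\le\max\{M_{\lceil\sqrt k\rceil},\,k,\,\eta k^2+1\},\qquad P_k\le GM_{\lceil\sqrt k\rceil}+(C+o(1))k^2,$$

and $M_{\lceil\sqrt k\rceil}=o(k^2)$. Off this event both quantities are $O(M_k)$. By (13), the complement has probability smaller than any power of $1/k$.

Substituting in (17), with $k^2\sim\log T$, gives $\limsup R_T/\log T\le C+2NG\eta$. Let $\eta\downarrow0$. Since Algorithm 1 is consistent, Appendix B supplies the matching lower bound. This proves Theorem 3(ii). The last sentence of the theorem is Theorem 2(c). ■

## D Proofs for two sources

### D.1 Proof of Proposition 2

Each slot that omits source 1 loses at least $c$ of that source's possible saving $g_1$. Hence

$$g_1|w|-\Phi(w)\ge\sum_hn_{2,h}(w)\,\big(c-u_2+u_2q_2^h\big), \tag{20}$$

with equality for $w=\{1\}^{h-1}\{2\}$ and $h\ge2$.

If $c<u_2$, such a word earns more than $g_1$ per slot for large $h$. Optimal words must then visit source 2, and they visit source 1 by Theorem 2(a). If $c\ge u_2$, then (20) gives $\gamma=g_1$, $V=\{1\}$ and $\kappa=c-u_2$.

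In the separated case, the same argument gives $X=(0,g_2/c)$. So $J(z)=\sum_hn_{2,h}(z)d_h(p_2,g_2/c)$. Filling an idle slot with source 1 lowers $\Delta$ and preserves $J$. A word without idle slots that visits both sources splits cyclically into blocks $\{1\}^{h-1}\{2\}^m$ with $h\ge2$ and $m\ge1$. Both $\Delta$ and $J$ add over these blocks, and the ratio for one block is the fraction in (6). The word $\{2\}$ corresponds to the limit $m\to\infty$. ■

### D.2 Proof of Proposition 3

Let $h_1,h_2,\dots$ be the ages of the visits to source 2, and let $n_T$ count these visits through slot $T$. Bounded regret, (2) and (20) give $\mathbb E_p\sum_lq_2^{h_l}<\infty$. This is also the expected number of "unchanged" reports from source 2. So, $\mathbb P_p$-almost surely, there are finitely many such reports, and either the visits stop or $h_l\to\infty$.

**The number of visits is superlogarithmic.** Fix $D>0$ and $p'=(p_1,x)$ with $x<p_2$, so that $\gamma(p')>g_1$. On $E_T=\{n_T\le D\log T\}$, the deficit $\Delta_{p'}(A_T)$ is linear in $T$. Consistency gives $\mathbb P_{p'}(E_T)\le T^{-1+o(1)}$. Let $\Lambda_T$ be the log-likelihood ratio of $p$ to $p'$. Then

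$$\mathbb P_p\big(E_T,\ \Lambda_T\le\tfrac12\log T\big)\le\sqrt T\,\mathbb P_{p'}(E_T)\to0 .$$

A visit at age $h$ adds at most $-\log(1-(1-x)^h)$ to $\Lambda_T$, and this bound tends to zero as $h\to\infty$. So there is a $\mathbb P_p$-almost surely finite $Y$ with $\Lambda_T\le Y+n_T/(4D)$ for all $T$. Consequently

$$\mathbb P_p\big(E_T,\ \Lambda_T>\tfrac12\log T\big)\le\mathbb P_p\big(Y>\tfrac14\log T\big)\to0 .$$

Since $D$ is arbitrary, $n_T/\log T\to\infty$ in $\mathbb P_p$-probability.

**These visits persist at faster rates.** Fix $r>p_2$. A "changed" report is more likely under $r$ than under $p_2$. So at every time, the likelihood ratio of $(p_1,r)$ to $p$ is at least

$$Z=\prod_{l:\ \text{report }l\text{ is unchanged}}\Big(\frac{1-r}{q_2}\Big)^{h_l},$$

which is $\mathbb P_p$-almost surely positive. Hence $\mathbb E_{(p_1,r)}n_T\ge\mathbb E_p[Zn_T]$, and the right side divided by $\log T$ tends to infinity. Finally, (2) and (20) give

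$$R_T(p_1,r)\ge(c-g_2/r)\,\mathbb E_{(p_1,r)}n_T-O(1),$$

with $c-g_2/r>0$. ■
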